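# Linearly Solvable Markov Games without the Adversary

Claude

*Autonomous unpublished manuscript*

***Abstract*—The controller of a Linearly Solvable Markov Game is designed against an adversary that cancels it exactly, and is then used alone. We ask how well it performs in that case, and which control costs make it perform well. For first-exit problems with reversible passive dynamics, we classify all continuous, strictly monotone rules that reweight the passive policy using the local advantages. There are exactly two kinds. A rule that weights the advantage $a$ by a function satisfying $\sigma(a)-\sigma(-a)=2a$ is optimal in the worst case: its exit time matches the worst-case shortest path length, including the leading constant. Every other rule can be trapped. For all small state costs it improves on the passive exit time $H$ by only a constant factor, on a problem where the goal is $O(\log H)$ steps away. The standard KL controller is of the second kind, and is trapped for every size of the state cost. Any fixed probability of actuator slip puts every rule in the second class. We also give control costs that keep the Bellman equation linear and produce rules of the first kind.**

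## I. Introduction

Linearly solvable control replaces dynamic programming by a linear equation, at the price of a prescribed control cost [2], [3]. In the Linearly Solvable Markov Games (**LMGs**) of Dvijotham and Todorov [1], a controller and an adversary both reweight a passive policy and pay KL costs for doing so. Their optimal moves cancel. The value function is therefore that of the passive policy, and is linear in the state cost.

The game is a design tool: in [1], the resulting controller is run with no adversary, and it behaves well in examples. The value of the game says little about this use. It shows only that the controller incurs no more state cost than the passive policy. How much less does it incur? And does the choice of the KL cost matter?

We answer these questions for the task of reaching a goal when the passive dynamics is reversible, as it is for random walks on grids, mazes and other undirected graphs. Performance is measured by the accumulated state cost, which for a constant cost is proportional to the exit time. We study all local rules for turning the passive value function into a policy, so the results do not depend on one family of control costs. The main result (section III) is that a single functional equation separates the rules that are optimal in the worst case from those that can fail to give more than a constant speed-up. Section IV constructs the problems on which the latter fail, and section V constructs games that produce the former.

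## II. Background and Notation

### A. Notation

The finite state space consists of non-terminal states $\mathcal N$ and a nonempty set of terminal states $\mathcal T$. The state cost $\ell$ is positive on $\mathcal N$ and zero on $\mathcal T$. For a distribution $p$ and a positive function $u$, let $p\otimes u=pu/\mathrm E_p[u]$. We write $a_+=\max(a,0)$, $a_-=(-a)_+$, and $\delta_a$ for a point mass. A *law* is a finitely supported distribution on $\mathbf R$ with mean zero.

### B. Linearly Solvable Markov Games

Let $p(x,\cdot)$ be the passive policy over inputs at the state $x$. The first-exit value function of an **LMG** solves

$$v(x)=\ell(x)+\sum_y p(x,y)\,\mathrm E[v(x')\mid x,y]\quad(x\in\mathcal N),\qquad v=0\text{ on }\mathcal T.\tag{1}$$

The *advantage* of the input $y$ is

$$A(x,y)=v(x)-\ell(x)-\mathrm E[v(x')\mid x,y].$$

By (1), its distribution $\mu_x$ under $p(x,\cdot)$ is a law. With no adversary present, the optimal controller of [1] draws its input from $p(x,\cdot)\otimes e^{A(x,\cdot)}$. We call this the *KL controller*.

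### C. Reversible Problems

A *reversible problem* is given by symmetric weights $c(x,y)\ge0$ on a connected graph, with loops allowed. The input is the next state, and

$$\pi(x)=\sum_yc(x,y),\qquad p(x,y)=c(x,y)/\pi(x).$$

We scale $c$ so that $\pi$ sums to one, except while constructing examples. Let $h(x)$ be the expected time for the passive chain to reach $\mathcal T$. The constant cost $\ell\equiv\lambda$ gives $v=\lambda h$, so $\lambda$ acts as a feedback gain. Let $\mathcal G(H,\Lambda)$ be the class of reversible problems with $\max h\le H$ and $\min\pi\ge e^{-\Lambda}$.

## III. Balanced Control Laws

**Definition 1.** A *local rule* assigns to every law $\mu$ a positive, strictly increasing function $w(\mu,\cdot)$ on $\mathbf R$ with $\int w(\mu,a)\,d\mu(a)=1$. For each $k$, we require $w(\sum_{i\le k}m_i\delta_{a_i},a)$ to be jointly continuous in the masses $m_i\ge0$, the atoms $a_i$ and the point $a$. The rule chooses the input $y$ at $x$ with probability $p(x,y)\,w(\mu_x,A(x,y))$.

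**Definition 2.** A local rule is *balanced* if $w(\mu,a)=\sigma(a)/\int\sigma\,d\mu$ on the support of every law $\mu$, where $\sigma$ is positive, continuous, strictly increasing, and

$$\sigma(a)-\sigma(-a)=2a.\tag{2}$$

Examples are $\sigma(a)=a+\sqrt{1+a^2}$ and the softplus function $\sigma(a)=2\log(1+e^a)$. The KL controller is a local rule that is not balanced.

For a controlled trajectory $x_0,\dots,x_\tau$ stopped on $\mathcal T$, write $A_t=A(x_t,x_{t+1})$, $\ell_t=\ell(x_t)$ and $S=\mathrm E\sum_{t<\tau}\ell_t$. Telescoping gives

$$v(x_0)=S+\mathrm E\sum_{t<\tau}A_t.\tag{3}$$

Monotonicity of the rule gives $\mathrm E[A_t\mid x_t]\ge0$, and so $S\le v(x_0)$. Let $N_\lambda(x_0)=\mathrm E\tau$ when $\ell\equiv\lambda$. Then $N_\lambda\le h$ for every local rule.

**Theorem 1.** *Let $w$ be a local rule.*

*(a) Suppose $w$ is balanced. Fix $\lambda>0$, and let $H\to\infty$ with $\Lambda/\log H\to\infty$ and $\Lambda/H\to0$. Then*

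$$\sup_{\mathcal G(H,\Lambda)}\ \max_xN_\lambda(x)=(1+o(1))\sqrt{H\Lambda/2}.$$

*The same formula holds with $N_\lambda(x)$ replaced by the graph distance from $x$ to $\mathcal T$.*

*(b) Suppose $w$ is not balanced. There are constants $\lambda_0,\kappa,K>0$ such that, for every large $H$, some problem in $\mathcal G(H,K\log H)$ satisfies*

$$\max_xN_\lambda(x)\ge\kappa H\qquad\text{for all }\lambda\in(0,\lambda_0].$$

*Every state of this problem is within $K\log H$ steps of $\mathcal T$.*

*Proof of (a):* Put $\sigma_0=\sigma(0)$ and

$$g(a)=\log\frac{\sigma(a+2\lambda)}{\sigma(a)}>0,\qquad \psi(a)=a\Big(1-\frac{\sigma_0}{\sigma(a)}\Big)\ge0.$$

Lemma 2 in the appendix gives, uniformly over $\mathcal G(H,\Lambda)$ and $x_0$,

$$\mathrm E\sum_{t\le\tau-2}g(A_t)\le L,\qquad \mathrm E\sum_{t<\tau}\psi(A_t)\le\lambda H,\qquad L\le\Lambda+O(\log H).\tag{4}$$

Fix $\eta\in(0,1)$ and let $M=\sigma_0/(2\eta)$. At each state, $\mathrm E_p[\sigma(A)]\ge2\mathrm E_p[A_+]=2\mathrm E_p[A_-]$. By Markov's inequality, a controlled step has $A<-M$ with probability at most $\sigma_0/(2M)=\eta$. So the expected number $N'$ of times $t\le\tau-2$ with $A_t\ge-M$ satisfies $N'\ge(1-\eta)N_\lambda(x_0)-1$.

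As $a\to\infty$, $\sigma(-a)$ converges. Hence (2) gives $\sigma(a)\sim2a$ and $\sigma(a+2\lambda)-\sigma(a)\to4\lambda$, so that $g(a)\sim2\lambda/a$ and $\psi(a)\sim a$. There is therefore a constant $C_\eta$ with

$$\frac1{g(a)}\le C_\eta+\frac{1+\eta}{2\lambda}\psi(a)\qquad(a\ge-M).$$

Apply Cauchy–Schwarz to the steps counted by $N'$. With (4), this gives $N'^2\le L\,(C_\eta N'+(1+\eta)H/2)$, and so

$$N'\le C_\eta L+\sqrt{(1+\eta)HL/2}.$$

Since $\eta$ is arbitrary, the upper bound follows.

For the lower bound, let $n=\lfloor(1-\eta)\sqrt{H\Lambda/2}\rfloor$ and $\theta=(H+n)/(H-n)$. Take the path $0,\dots,n$ with $\mathcal T=\{n\}$ and $c(j,j+1)\propto\theta^j$. The passive drift is at least $n/H$, so $h\le H$. Also

$$\log(1/\min\pi)\le\log(2n\theta^n)=((1-\eta)^2+o(1))\Lambda.$$

The problem is thus in $\mathcal G(H,\Lambda)$ for large $H$, and the state $0$ is at distance $n$ from $\mathcal T$.

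*Proof of (b):* Let $\omega=w(\delta_0,\cdot)$, so that $\omega(0)=1$. For a law $\mu$, define

$$Z_\mu=\int\omega(-a)\,d\mu(a),\qquad \Phi_\mu(a)=Z_\mu w(\mu,a)-\omega(-a).$$

Given two laws $\mu^1,\mu^2$, index the disjoint union of their supports by $i$. Let $a_i$ be the atom, $m_i$ its mass, $f(i)\in\{1,2\}$ the index of its law, and $\Phi_i=\Phi_{\mu^{f(i)}}(a_i)$.

Take $\mu^1=\frac12(\delta_{-1}+\delta_1)$. We claim that the vectors $(a_i)$ and $(\Phi_i)$ are linearly independent for some $\mu^2$. Otherwise there is a constant $k_0$, determined by $\mu^1$, such that

$$Z_\mu w(\mu,a)=\omega(-a)+k_0a$$

on the support of every law. Choose $\mu=(1-2s)\delta_0+s\delta_a+s\delta_{-a}$ and let $s\to0$. This gives $\omega(a)=\omega(-a)+k_0a$ for all $a$. Monotonicity forces $k_0>0$, and then $w$ is balanced with $\sigma=2\omega/k_0$. This contradiction proves the claim.

By independence, there are integers $b_i$ with

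$$\sum_im_ib_ia_i<0<\sum_im_ib_i\Phi_i.\tag{5}$$

Since $\sum m_ia_i=\sum m_i\Phi_i=0$, we may add a constant to the $b_i$ and assume that they are positive. Theorem 2 in section IV now supplies constants $\beta_0,\alpha_1,\Delta,C$, and a problem for each $\beta\le\beta_0$ and $n\ge1$.

For every $\beta=\beta_0\alpha_1^{-k}\ge7\Delta/H$ with $k=0,1,\dots$, take that problem with $n=\lfloor\beta H/(7\Delta)\rfloor$. Identify the terminal states of these $O(\log H)$ problems. Then $h\le H$. Each $\lambda\in[14\Delta/H,\beta_0]$ lies in one of the intervals $[\beta,\alpha_1\beta]$, and so

$$\max_xN_\lambda(x)\ge\frac{n}{2C\beta}\ge\frac H{28C\Delta}.$$

For smaller gains, add a state with a loop of weight $H-1$ and an edge of weight $1$ to $\mathcal T$. It has $h=H$. When $\lambda\le14\Delta/H$, its advantages lie in $[-14\Delta,14\Delta]$, so $w$ is bounded there by continuity and compactness. Its exit probability per step is thus $O(1/H)$.

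The bounds on $\pi$ and on distances follow from part 3 of Theorem 2. ■

### A. Interpretation of the Result

For a reversible problem, (1) says that the current $c(x,y)(v(x)-v(y))$ has positive outflow from every set of non-terminal states. This current is linear in the value differences. The net flow that a controller induces on an edge is governed by the odd part of its weight function. Condition (2) makes that part linear too, so the controlled flow inherits the tendency to leave every region.

Any other rule distorts the proportions between the flows on different edges. The two flows then point in different directions, and (5) picks out a direction in which they have opposite signs. Section IV puts a short route to the goal in that direction. The passive current follows this route, while the controller moves away from it.

### B. Implications

**No Intermediate Rates:** A local rule whose worst-case exit time on the classes in Theorem 1(a) is $o(H)$ for every fixed gain must be balanced. It then attains the optimal constant.

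**Failure of the KL Cost:** No choice of gain repairs the KL controller, even for simple random walk on an unweighted graph (section IV-B).

**Sensitivity to Noise:** The linear Bellman equation holds for arbitrary noise, but the guarantee in Theorem 1(a) does not survive actuator slip (section IV-C).

**Better Control Costs:** Every balanced rule is the optimal controller of a game with Bellman equation (1). Linear solvers and the composition of value functions in [1] apply unchanged (section V).

### C. Relationship to Previous Work

The KL controller is one step of exponentially weighted policy improvement, as in [5], [6]. For a single step, the classical guarantee is $S\le v$ [4], which extends to general increasing weights [6]. Linear weights are studied in [7]. The weight $a_+$ of regret matching [8] is the high-gain limit of every balanced weight. Oren et al. [9] optimize the update for a different criterion, based on errors in the value estimate. Laidlaw et al. [10] observe that acting greedily on the values of a random policy often works well. We know of no earlier classification of rules by worst-case exit time.

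The relation between distance, hitting time and stationary weight goes back to Carne [11] and Varopoulos [12]. Virág [13] found its sharp form, with biased paths as the extremal examples. The formula for distances in Theorem 1(a) is essentially his. Theorem 1 strengthens it by identifying the local feedback laws whose trajectories attain it.

Lemma 1 compares forward and backward steps, an idea also used by Peyre [14], and works with expected edge crossings as in [13]. It was suggested by the fact that the gradient flow of a solution of Poisson's equation changes volume at a prescribed rate, which is used in [15]. Steinerberger [16] asks for length bounds for descent on a Laplacian eigenvector. That question concerns a different function, and we do not address it.

The controller of a linearly solvable MDP [2] uses a different value function, so our lower bounds do not apply to it.

## IV. Problems that Trap the Controller

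### A. General Construction

**Theorem 2.** *Suppose that (5) holds for finitely many laws $\mu^f$ and positive integers $b_i$. Let $\Delta=1+\max|a_i|$. There are constants $\beta_0\in(0,1]$, $\alpha_1\in(1,2]$ and $C$ with the following property. For every $\beta\in(0,\beta_0]$ and integer $n\ge1$, there is a reversible problem with one terminal state and a state $x_0$ such that:*

1. *$\max h\le7n\Delta/\beta$.*
2. *$N_\lambda(x_0)\ge n/(2C\beta)$ for all $\lambda\in[\beta,\alpha_1\beta]$.*
3. *Every state is within $O(\log 2n)$ steps of $\mathcal T$. The number of states, their unnormalized total weights, and the reciprocals of these weights are at most $(2n/\beta)^{O(1)}$.*

*Proof:* We first build an infinite graph on which a coordinate $z$ solves (1) with $\ell\equiv\beta$, and then truncate it. At a state $x$, the equation reads

$$\sum_yc(x,y)\,(z(x)-z(y))=\beta\sum_yc(x,y).\tag{6}$$

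Call the left side the *outflow*. If it is at least $\beta$ times the weight of the non-loop edges at $x$, a loop at $x$ can be chosen to make (6) hold.

*Step 1: the infinite graph.* There are *hubs* $(j,z)$ with integer level $j\ge0$, and *relays* $(f,j,z)$ with integer level $j\ge1$. In both cases $z\in\mathbf R$. For each $i$ with $f(i)=f$, join

$$(f,j,z)\quad\text{to}\quad\big((j-b_i)_+,\ z-a_i-\beta\big)\quad\text{with weight }m_i\theta^j.$$

Call this an edge of type $i$. The constant $\theta>1$ is chosen below.

Equation (6) holds at the relays because each $\mu^f$ has mean zero. The outflow of a hub is $\theta^jF_1$ at level $j\ge1$ and $F_0$ at level $0$, where

$$F_1=-\sum_im_i\theta^{b_i}(a_i+\beta),\qquad F_0=-\sum_im_i(\theta+\dots+\theta^{b_i})(a_i+\beta).$$

Let $J=-\sum m_ib_ia_i>0$. At $(\theta,\beta)=(1,0)$ we have $F_0=J$, $F_1=0$ and $\partial F_1/\partial\theta=J$. So for any fixed $\theta>1$ close enough to $1$, both $F_0$ and $F_1$ have positive limits as $\beta\to0$. For small $\beta$ we can therefore add loops that make (6) hold at all hubs. The passive probability of leaving a hub is then $O(\beta)$.

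*Step 2: the controlled level.* Let $\lambda=\alpha\beta$ with $\alpha\in[1,2]$, and run the rule with value function $\alpha z$. At a relay, an edge of type $i$ has passive probability $m_i$ and advantage $\alpha a_i$. At a hub it has advantage $-\alpha(a_i+2\beta)$, and the loop has advantage $-\alpha\beta$. The advantage law at a hub tends to $\delta_0$ as $\beta\to0$. By continuity and compactness, the controlled probability of leaving a hub is at most $C\beta$.

An *excursion* is a move from a hub to a relay followed by a move to a hub. Starting at level $j\ge1$, an excursion along edges of types $i,i'$ ends at level $(j+\xi)_+$, where $\xi=b_i-b_{i'}$. The distribution of $(i,i')$ does not depend on $j$ or $z$. As $(\beta,\alpha)\to(0,1)$, it converges to the distribution proportional to

$$m_i\theta^{b_i}\omega(-a_i)\cdot m_{i'}\,w(\mu^{f(i)},a_{i'})\,\mathbf 1\{f(i')=f(i)\}.$$

At $\theta=1$, this distribution has

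$$\mathrm E\xi=-\frac{\sum_im_ib_i\Phi_i}{\sum_fZ_{\mu^f}}<0,$$

and hence $\mathrm Ee^{\gamma\xi}<1$ for some $\gamma>0$. Fix $\theta>1$ close enough to $1$ to preserve this inequality and Step 1. Then choose $\beta_0$ and $\alpha_1$ so that Step 1 applies and

$$\mathrm Ee^{\gamma\xi}\le1\qquad(0<\beta\le\beta_0,\ 1\le\alpha\le\alpha_1).\tag{7}$$

Start at a hub of level $0$. Let $j_k$ be the level after $k$ excursions, and let $R=\max b_i$. An excursion from level $0$ ends at level at most $R$. Together with (7), this gives

$$\mathrm E[e^{\gamma j_{k+1}}\mid j_k]\le e^{\gamma j_k}+e^{\gamma R}.$$

By Markov's inequality and a union bound,

$$\Pr\Big[\max_{k<n}j_k\ge j^*\Big]\le n(1+ne^{\gamma R})e^{-\gamma j^*}\le\tfrac12\tag{8}$$

for some $j^*=O(\log2n)$.

*Step 3: truncation.* Let $x_0=(0,(2n+3)\Delta)$. Call a hub *inner* if its level is below $j^*$ and it can be reached from $x_0$ in fewer than $n$ excursions. Keep the inner hubs with their loops, the adjacent relays, and all edges at those relays. Call the other hubs on these edges *outer*. Every retained state satisfies $3\Delta\le z\le(4n+3)\Delta$.

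Add a terminal state with $z=0$. If the retained edges at an outer hub have total weight $W$, join that hub to the terminal state with weight $W$. Its outflow is then at least $W(z-\Delta)\ge2W\beta$, so a loop makes (6) hold there. Now $z$ solves (1) on the finite graph. By uniqueness $h=z/\beta$, which proves part 1.

The controlled process agrees with that of Step 2 until it reaches an outer hub. By (8), for each $k<n$ it completes $k$ excursions through inner hubs with probability at least $1/2$. It then waits at the current hub for an expected time of at least $1/(C\beta)$. This proves part 2.

By (5), some law has two atoms with $b_i>b_{i'}$. So every inner hub admits an excursion that raises the level. Repeating such excursions reaches an outer hub, and then $\mathcal T$, in $O(j^*)$ steps. In particular the graph is connected. Finally, $z-z(x_0)$ is an integer combination of the numbers $a_i+\beta$ with coefficients at most $2n$ in absolute value. The levels are at most $j^*+R$, and the total weight of a non-terminal state lies between $\min m_i$ and $O(\theta^{j^*}n/\beta)$. Part 3 follows. ■

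### B. The KL Controller

For the controller of [1], the restriction to small gains can be removed.

**Theorem 3.** *There is $\kappa>0$ such that, for every large integer $H$, some simple unweighted graph with $H^{O(1)}$ vertices has a terminal set with the following properties. Simple random walk has $\max h\le H$, and every vertex is within $O(\log H)$ steps of $\mathcal T$. The KL controller has $\max_xN_\lambda(x)\ge\kappa H$ for every $\lambda>0$.*

*Proof:* Use the construction with a single law and

$$(a_i)=(-16,-8,8,16),\qquad m_i=\tfrac14,\qquad (b_i)=(1,4,1,2),\qquad\theta=2.$$

Here $F_1=20-6\beta$ and $F_0=40-10\beta$. The non-loop weights at the hubs are $6\theta^j$ and $10$ respectively, so Step 1 works for all $\beta\le1$.

An excursion from a positive level chooses $i$ with probability proportional to $2^{b_i}e^{-\alpha a_i}$, and $i'$ with probability proportional to $e^{\alpha a_{i'}}$. For every $\alpha\ge1$, it has $(i,i')=(1,4)$, and hence $\xi=-1$, except with probability at most $14e^{-8}$. Since $\xi\le3$,

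$$\mathrm Ee^\xi\le e^{-1}+14e^{-5}<1.$$

Thus (7) and (8) hold for all $\alpha\ge1$. Combining the problems as in Theorem 1(b), with $\beta_0=1$ and $\alpha_1=2$, handles $\lambda\le1$. For $\lambda>1$, the component with $\beta=1$ forces $\lfloor H/(7\Delta)\rfloor$ excursions with probability at least $1/2$.

It remains to remove the weights. Multiply them by $4$, so that the non-loop weights are integers. Each $1/\beta$ is an integer, so $h$ is integer-valued, and (6) shows that the loop weights are integers too.

Replace each state by $Q$ copies, where $Q=H^{O(1)}$ is even and exceeds every weight. Put a $c(x,y)$-regular bipartite graph between the copies of distinct states $x,y$, and a $c(x,x)$-regular graph on the copies of $x$. Keep one connected component. Simple random walk on it projects to the original passive chain. The values and advantages are therefore unchanged, and so are the controlled exit times and the distances to $\mathcal T$. ■

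### C. Noisy Actuators

Suppose that, with probability $\varepsilon$, the requested move is replaced by a fresh passive move. This is the biased random walk model of [17]; see [18] for recent results on optimal steering.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and every local rule, the conclusion of Theorem 1(b) holds for the system with slip. If $\varepsilon<1/2$, some controller exits the same problem in expected time at most $K\log H/(1-2\varepsilon)$.*

*Proof:* Slip does not change $v$, and it multiplies the advantages by $1-\varepsilon$. Let $\tilde\mu$ be the image of $\mu$ under this scaling. The realized moves follow the local rule

$$\tilde w(\mu,a)=\varepsilon+(1-\varepsilon)\,w(\tilde\mu,(1-\varepsilon)a)\ge\varepsilon.$$

For a balanced rule and $\mu=\frac13(\delta_{-b}+\delta_0+\delta_b)$, the weight of the atom $0$ tends to zero as $b\to\infty$. So $\tilde w$ is not balanced, and Theorem 1(b) applies.

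A controller that always requests a step along a shortest path reduces the distance to $\mathcal T$ by at least $1-2\varepsilon$ per step in expectation. This gives the second claim. ■

## V. Games with Balanced Controllers

### A. Control Costs

The cancellation in [1] is an instance of Legendre duality, and we can use it to realize any balanced rule. This subsection allows arbitrary stochastic dynamics with finitely many inputs, each of positive passive probability.

Let $\sigma$ be positive, continuous and strictly increasing. Divide it by $\sigma(0)$, which does not change the rule. Define

$$\phi(r)=\sup_y\Big\{ry-\int_0^y\frac{ds}{\sigma(-s)}\Big\},\qquad D(r\,\|\,m)=\sum_ym(y)\,\phi\Big(\frac{r(y)}{m(y)}\Big).$$

The function $\phi$ is convex, with $\phi'(1/\sigma(s))=-s$.

At a state with passive policy $p$, the controller chooses $u=\sigma(s)$, where $s$ is any function of the input with $\mathrm E_p[s]=0$. The adversary chooses $u_{\rm a}>0$, and the input is drawn from $r=p\otimes u\otimes u_{\rm a}$. The cost is

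$$\ell(x)+\big[D(p\|pu)-D(p\otimes u\|pu)\big]-\big[D(r\|pu)-D(p\otimes u\|pu)\big].$$

The two brackets are the control costs of the two players. Both are nonnegative by Jensen's inequality. For $\sigma=\exp$, this is the game of [1].

**Theorem 5.** *The Bellman–Isaacs equation of this game is (1). The unique optimal move of the controller is $u=\sigma(A)$.*

*Proof:* Let $f(y)=\mathrm E[v(x')\mid x,y]$. The adversary maximizes the concave function $D(p\|pu)-D(r\|pu)+\mathrm E_r[f]$ over positive distributions $r$. At $r=p$, its value is $\mathrm E_p[f]$ and its gradient is $f+s$. So the supremum is at least $\mathrm E_p[f]$, with equality exactly when $f+s$ is constant. Since $\mathrm E_p[s]=0$, this means $s=\mathrm E_p[f]-f=A$. ■

### B. An Explicit Bound for Arbitrary State Costs

Take $\sigma(a)=a+\sqrt{1+a^2}$, which is one of the deformed exponentials of Kaniadakis [19]. It gives $\phi(r)=\frac14(r^2-1)-\frac12\log r$, a combination of $\chi^2$ and reverse KL terms. Let $\bar\ell=\max\ell$.

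**Theorem 6.** *On every reversible problem, and for every positive state cost, this controller satisfies*

$$S\le\sqrt{\frac{\bar\ell\,v(x_0)\,L}2}+\frac L2+\bar\ell,\qquad L=1+\log\frac{2v(x_0)(1+v(x_0))}{\ell(x_0)\pi(x_0)}.$$

*Proof:* We first check that $\sqrt{1+a^2}\le1+\psi(a)$. For $a\ge0$ this is equivalent to $1+a\le\sigma(a)$. For $a<0$ it follows from $\psi(a)\ge a^2$.

Put $d_t=\ell_t+\ell_{t+1}$. Since $\log\sigma=\operatorname{arsinh}$, Jensen's inequality gives

$$\log\frac{\sigma(A_t+d_t)}{\sigma(A_t)}\ge\int_0^{d_t}\frac{ds}{\sqrt{1+A_t^2}+s}\ge\frac{d_t}{1+\psi(A_t)+\bar\ell}.$$

Let $Y=\frac12\mathrm E\sum_{t\le\tau-2}d_t$, so that $S-\bar\ell\le Y\le S$. By Cauchy–Schwarz and Lemma 2,

$$4Y^2\le L\big[2Y(1+\bar\ell)+2\bar\ell\,(v(x_0)-S)\big]\le2L\,\big[Y+\bar\ell\,v(x_0)\big].$$

Hence $Y\le L/2+\sqrt{\bar\ell\,v(x_0)L/2}$. ■

### C. When the KL Cost Suffices

The exponential satisfies (2) up to a cubic error. The KL controller therefore does well when the advantages are small.

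**Theorem 7.** *Suppose that a reversible problem has $|A|\le1$ on its edges and $\mathrm E_p|A(x,\cdot)|^3\le\ell(x)$ for all $x\in\mathcal N$. Then the KL controller satisfies*

$$S\le\bar\ell+2+\log\frac{v(x_0)}{\ell(x_0)\pi(x_0)}.$$

*Proof:* Apply Lemma 1 with $\sigma=\exp$. We have $Z_+\ge1$ and $Z_--Z_+=2\mathrm E_p[A-\sinh A]\le\ell$, so $Z_-/Z_+\le e^\ell$. The $t$-th term on the left of (9) is therefore at least $\ell_t$. On the right, $\mathrm E\sigma(A_{\tau-1})\le e$. ■

## VI. Conclusions

Games with the same linear Bellman equation can produce controllers that behave very differently once the adversary is removed. On reversible first-exit problems, equation (2) determines whether a local rule is optimal in the worst case or can be held to a constant speed-up. The KL cost gives the second behavior, and an explicit replacement gives the first.

The classification assumes continuity and strict monotonicity. For a general unbalanced rule, the lower bound covers gains up to a threshold that depends on the rule. The hard problems also use large loop weights, or large degrees in their unweighted form. We do not know whether the KL controller can be trapped on unweighted graphs of bounded degree.

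## VII. Appendix

Consider a reversible problem with $x_0\in\mathcal N$. Let the controlled transition probabilities be proportional to $p(x,y)\sigma(A(x,y))$, with $\sigma$ positive and increasing. Every edge keeps positive probability, so $\mathrm E\tau<\infty$. Put $Z_\pm(x)=\sum_yp(x,y)\sigma(\pm A(x,y))$.

**Lemma 1.** *The controlled trajectory satisfies*

$$\mathrm E\sum_{t\le\tau-2}\log\left[\frac{\sigma(A_t+\ell_t+\ell_{t+1})}{\sigma(A_t)}\,\frac{Z_+(x_{t+1})}{Z_-(x_{t+1})}\right]\le1+\log\frac{v(x_0)\,\mathrm E\sigma(A_{\tau-1})}{2\ell(x_0)\pi(x_0)Z_+(x_0)}.\tag{9}$$

*Proof:* Let $G(x)$ be the expected number of visits to $x\in\mathcal N$, and let $\rho=G/(\pi Z_+)$. The expected number of moves from $x$ to $y$ is

$$\nu(x,y)=c(x,y)\rho(x)\sigma(A(x,y)).$$

For $x,y\in\mathcal N$, define

$$\nu^*(x,y)=c(x,y)\rho(y)\sigma(-A(y,x))\,Z_+(y)/Z_-(y).$$

By the symmetry of $c$, we have $\sum_x\nu^*(x,y)\le G(y)$. So $\nu^*$ has total mass at most $\mathrm E\tau$, while $\nu$ has mass $\mathrm E\tau-1$ on $\mathcal N\times\mathcal N$. The inequality $\log r\le r-1$ gives

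$$\sum\nu\log(\nu^*/\nu)\le1,$$

where the sum runs over pairs in $\mathcal N\times\mathcal N$ with $\nu>0$. Both values of $\rho$ are positive on such a pair.

Now $-A(y,x)=A(x,y)+\ell(x)+\ell(y)$, and the terms $\log(\rho(y)/\rho(x))$ telescope along the trajectory. Thus the left side of (9) is at most

$$1+\log\rho(x_0)-\mathrm E\log\rho(x_{\tau-1}).$$

The last move has distribution $\nu$ on $\mathcal N\times\mathcal T$. Therefore

$$\mathrm E\frac1{\rho(x_{\tau-1})\sigma(A_{\tau-1})}\le\sum_{\mathcal N\times\mathcal T}c\le\frac12.$$

Two applications of Jensen's inequality give $-\mathrm E\log\rho(x_{\tau-1})\le\log(\mathrm E\sigma(A_{\tau-1})/2)$. Finally, $G(x_0)\ell(x_0)\le S\le v(x_0)$ bounds $\rho(x_0)$. ■

**Lemma 2.** *Suppose that $\sigma$ also satisfies (2). Let $\sigma_0=\sigma(0)$ and $\psi(a)=a(1-\sigma_0/\sigma(a))\ge0$. Then*

$$\mathrm E\sum_{t<\tau}\psi(A_t)=v(x_0)-S$$

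*and*

$$\mathrm E\sum_{t\le\tau-2}\log\frac{\sigma(A_t+\ell_t+\ell_{t+1})}{\sigma(A_t)}\le L:=1+\log\frac{2v(x_0)(1+v(x_0)/\sigma_0)}{\ell(x_0)\pi(x_0)}.$$

*Proof:* We have $\mathrm E[A_t/\sigma(A_t)\mid x_t]=\mathrm E_p[A]/Z_+=0$, so the first identity follows from (3).

By (2), $Z_+-Z_-=2\mathrm E_p[A]=0$. Hence $Z_+=\frac12\mathrm E_p[\sigma(A)+\sigma(-A)]\ge\sigma_0/2$.

Equation (2) also gives $2a_+\le\sigma(a)\le2a_++\sigma_0$. It follows that $\psi(a)\ge a_+-\sigma_0/2$, and so $\sigma(a)\le2(\sigma_0+\psi(a))$. By the first identity, $\mathrm E\sigma(A_{\tau-1})\le2(\sigma_0+v(x_0))$. Substituting these bounds into (9) proves the second claim. ■
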